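# Asymptotic Theory of Principal Component Analysis for Time Series Data via a Single Martingale

Claude

*Autonomous unpublished manuscript*

**Summary.** Zhang and Tong (2020) gave a central limit theorem for the sample eigenvalues, loadings and proportions of variation of a linear time series with square integrable spectral density. Its probabilistic content is quoted from Hannan (1976). We give a short proof of the whole theorem, including the quoted part and the almost sure expansions. Any linear functional of the sample covariance matrix is close to one explicit martingale, obtained by setting two frequencies equal, and one application of Parseval's identity bounds the error. The filter is not replaced by a finite moving average, and the asymptotic covariance is the variance of a single martingale increment.

*Keywords:* Fejér kernel, Limiting distribution, Martingale approximation, PCA, Time series.

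## 1. Introduction

Principal component analysis (PCA) is routinely applied to serially dependent data, for which the classical standard errors (Anderson, 2003) need not be valid. Theorem 1 of Zhang and Tong (2020) gives the correct limits for linear processes. Its proof combines a perturbation argument with the central limit theorem of Hannan (1976) for sample covariances, where the difficulty lies. The noise need not be independent, and the spectral density is only square integrable, so it may be unbounded and the filter need not be summable.

The established route to such results is truncation. One proves a limit theorem for finite moving averages, controls the remainder by fourth-order moment calculations, shows that the truncated variances converge, and interchanges two limits. See Brockwell and Davis (1991, Section 7.3) and Horváth and Kokoszka (2008, Proposition 5.1). Hannan's proof is, as we recall it, also of this type; we have not rechecked it against his text.

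Two other lines of work are closest to ours. Following Gordin (1969) and Hannan and Heyde (1972), Phillips and Solo (1992) treated sample covariances by martingale methods. The martingale below is the vector form of theirs, which they obtained from an algebraic decomposition of the filter under weighted summability conditions. General criteria for such approximations are given by Zhao and Woodroofe (2008). Bhansali, Giraitis and Kokoszka (2007) and Giraitis and Koul (2013) used Bartlett-type approximations, which replace a quadratic form in the data by one in the noise. These require regularity of the transfer function and a further limit theorem for quadratic forms.

Our observation is that, if quadratic forms are summed over a triangle, the Bartlett-type replacement produces the martingale directly. Its error is then a Fejér mean of a continuous function that vanishes at zero. This reduces the difficulty to inequality (8) below, under square integrability alone. We have not seen this argument elsewhere. The resulting mean square bound also yields the almost sure part of the theorem, which weak convergence does not provide.

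Besides Parseval's identity and the Cramér–Wold and Slutsky arguments, we use three textbook facts.

* **(F1)** The Fejér kernel $F_n(\theta)=n^{-1}|\sum_{t=1}^n\exp(\mathrm it\theta)|^2$ satisfies $F_n\le n$ and $\int F_n=2\pi$. Moreover, $\int F_n\psi\to2\pi\psi(0)$ for continuous $2\pi$-periodic $\psi$. Translation is continuous in $L^4$ of the circle.
* **(F2)** If $m(t)$ is a stationary ergodic martingale difference sequence with variance $\sigma^2<\infty$, then $n^{-1/2}\sum_{t=1}^nm(t)\Longrightarrow\mathcal N(0,\sigma^2)$ (Billingsley, 1961; Ibragimov, 1963).
* **(F3)** Corresponding ordered eigenvalues of two symmetric matrices differ by at most the Frobenius norm of the difference (Weyl's inequality).

Section 2 contains the theorem and its complete proof. Section 3 looks at special cases, and Section 4 concludes. Appendix A explains a convention in the assumptions.

## 2. A central limit theorem

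Integrals are over $[-\pi,\pi]$, $|\cdot|$ is the Frobenius norm, and $*$ is the conjugate transpose. We write $c_0$ for a constant that is free of $n$ and may change between occurrences. Consider a stationary ergodic $p$-dimensional process

$$
\mathbf X(t)=\sum_{j\ge0}\mathbf G(j)\mathbf e(t-j),\qquad \sum_{j\ge 0}|\mathbf G(j)|^2<\infty, \tag{1}
$$

where $\mathbf e(t)$ is centred white noise with nonsingular covariance $\mathbf K$. Put $\mathbf G(j)=\mathbf 0$ for $j<0$. The transfer function and spectral density are

$$
h(\omega)=\sum_j\mathbf G(j)\exp(-\mathrm ij\omega),\qquad f=(2\pi)^{-1}h\mathbf Kh^*.
$$

Let $\mathbf\Gamma=\mathrm{Var}\{\mathbf X(t)\}$ and $\mathbf C_n=n^{-1}\sum_{t=1}^n\{\mathbf X(t)-\bar{\mathbf X}\}\{\mathbf X(t)-\bar{\mathbf X}\}^T$, where $\bar{\mathbf X}$ is the sample mean. Write their spectral decompositions as $\mathbf\Gamma=\mathbf{\Phi\Lambda\Phi}^T$ and $\mathbf C_n=\mathbf{ALA}^T$. The eigenvalues $\boldsymbol\lambda=(\lambda_k)$ and $\mathbf l=(l_k)$ are in decreasing order. The unit eigenvectors $\boldsymbol\phi_k$ and $\mathbf a_k$ follow the usual sign convention $\boldsymbol\phi_k^T\mathbf a_k\ge0$. The proportions of variation are $\gamma_k=\sum_{i\le k}\lambda_i/\mathrm{tr}\,\mathbf\Gamma$ and $r_k=\sum_{i\le k}l_i/\mathrm{tr}\,\mathbf C_n$.

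**Assumption 1.** The $\sigma$-algebra $\mathcal F_t$ is generated by $\{\boldsymbol\zeta(s):s\le t\}$, where $\boldsymbol\zeta$ is stationary and ergodic and $\mathbf X(t)$ is a fixed function of $\boldsymbol\zeta(t)$. The noise $\mathbf e(t)$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, its moments of orders one to four are finite constants, the same for all $t$.

**Assumption 2.** Each $f_{kk}$ is square integrable.

The setting of Zhang and Tong is $\boldsymbol\zeta=\mathbf X$. They leave the measurability of $\mathbf e(t)$ implicit. It is automatic in Hannan's theorem, where $\mathbf e(t)$ is the linear innovation, and Appendix A shows that the result is false without it. The choice $\boldsymbol\zeta=(\mathbf X,\mathbf e)$ also admits independent, identically distributed noise with a non-invertible filter.

Let $\kappa_{abcd}$ be the joint fourth cumulant of $e_a(t),e_b(t),e_c(t),e_d(t)$. Put $q=\mathbf\Phi^Th$, $g=\mathbf\Phi^Tf\mathbf\Phi$ and $\mathbf U=(u_{ij})=\sqrt n(\mathbf\Phi^T\mathbf C_n\mathbf\Phi-\mathbf\Lambda)$. Define

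$$
\mathcal C(u_{ij},u_{kl})=2\pi\int\left(g_{ik}\overline{g_{jl}}+g_{il}\overline{g_{jk}}\right)+\frac1{4\pi^2}\sum_{a,b,c,d}\kappa_{abcd}\int q_{ia}\overline{q_{jb}}\int\overline{q_{kc}}\,q_{ld}. \tag{2}
$$

We begin with quadratic forms in the noise. For a square summable array $\mathbf R=\{\mathbf R_{rs}\}_{r,s\in\mathbb Z}$ of real $p\times p$ matrices, set

$$
Q(\mathbf R)=\sum_r\Big[\big\{\mathbf e(r)^T\mathbf R_{rr}\mathbf e(r)-\mathrm{tr}(\mathbf R_{rr}\mathbf K)\big\}+2\sum_{s<r}\mathbf e(r)^T\mathbf R_{rs}\mathbf e(s)\Big]. \tag{3}
$$

The map $Q$ is linear and reads only the triangle $s\le r$. The array need not be symmetric.

**Lemma 1.** *Under Assumption 1, the terms of (3) are orthogonal, the series converges in mean square, and*

$$
\mathrm E\,Q(\mathbf R)^2\le c_0\sum_{r,s}|\mathbf R_{rs}|^2. \tag{4}
$$

*If $\mathbf M$ is symmetric and $\boldsymbol\xi=\sum_r\mathbf P_r\mathbf e(r)$ with $\sum_r|\mathbf P_r|^2<\infty$, then*

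$$
\boldsymbol\xi^T\mathbf M\boldsymbol\xi-\mathrm E(\boldsymbol\xi^T\mathbf M\boldsymbol\xi)=Q(\{\mathbf P_r^T\mathbf M\mathbf P_s\}). \tag{5}
$$

*Proof.* A term in row $r$ is $\mathcal F_r$-measurable and has mean zero given $\mathcal F_{r-1}$, so different rows are orthogonal. Now take two distinct terms in row $r$. Given $\mathcal F_{r-1}$, the mean of their product is a linear combination of variables $e_a(s)$, or of products $e_a(s)e_b(s')$ with $s\ne s'$. These have expectation zero. Each term has second moment at most $c_0|\mathbf R_{rs}|^2$, which gives convergence and (4).

For finite sums, (5) is the expansion of a square. In the limit, its left side converges in $L^1$, and its right side converges in $L^2$ by (4). $\square$

Since $\mathbf K$ is nonsingular, $|h|^2\le c_0\,\mathrm{tr}f$, so Assumption 2 gives $h\in L^4$. Fix a real symmetric matrix $\mathbf M$. Then $h^*\mathbf Mh\in L^2$, and

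$$
h(\nu)^*\mathbf Mh(\nu)=\sum_{k\in\mathbb Z}\mathbf W(k)\exp(-\mathrm ik\nu),\qquad \mathbf W(k)=\sum_j\mathbf G(j)^T\mathbf M\mathbf G(j+k),
$$

with $\sum_k|\mathbf W(k)|^2<\infty$. Applying $Q$ to the one-row array $\{\mathbf 1(r=t)\mathbf W(t-s)\}$ defines

$$
m(t)=\mathbf e(t)^T\mathbf W(0)\mathbf e(t)-\mathrm{tr}\{\mathbf W(0)\mathbf K\}+2\sum_{k\ge1}\mathbf e(t)^T\mathbf W(k)\mathbf e(t-k). \tag{6}
$$

**Lemma 2.** *Under Assumptions 1 and 2, $m(t)$ is a stationary ergodic martingale difference sequence with finite variance, and*

$$
\sqrt n\,\mathrm{tr}\{\mathbf M(\mathbf C_n-\mathbf\Gamma)\}-n^{-1/2}\sum_{t=1}^nm(t)\to0\quad\text{in mean square.} \tag{7}
$$

*Proof.* As a single row of (3), $m(t)$ is a square integrable martingale difference. It depends on the noise only through the vectors

$$
\mathbf G(j)\mathbf e(s)=\mathrm E\{\mathbf X(s+j)\mid\mathcal F_s\}-\mathrm E\{\mathbf X(s+j)\mid\mathcal F_{s-1}\},\qquad s\le t.
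$$

It is therefore a fixed function of $(\boldsymbol\zeta(t),\boldsymbol\zeta(t-1),\dots)$, and so is stationary and ergodic.

Call $\sum_{r,s}\mathbf R_{rs}\exp(-\mathrm ir\omega+\mathrm is\nu)$ the symbol of $\mathbf R$. By (5), the variable $y(t)=\mathbf X(t)^T\mathbf M\mathbf X(t)-\mathrm{tr}(\mathbf{M\Gamma})$ equals $Q(\{\mathbf G(t-r)^T\mathbf M\mathbf G(t-s)\})$. The arrays defining $y(t)$ and $m(t)$ have the respective symbols

$$
\exp\{\mathrm it(\nu-\omega)\}\,h(\omega)^*\mathbf Mh(\nu)\qquad\text{and}\qquad\exp\{\mathrm it(\nu-\omega)\}\,h(\nu)^*\mathbf Mh(\nu).
$$

Subtract, sum over $t$, and put $\omega=\nu+\theta$. By (4), Parseval's identity and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\frac1n\mathrm E\Big[\sum_{t=1}^n\{y(t)-m(t)\}\Big]^2&\le c_0\iint F_n(\theta)\,|h(\nu+\theta)-h(\nu)|^2\,|h(\nu)|^2\,d\nu\,d\theta\\
&\le c_0\|h\|_4^2\int F_n(\theta)\,\|h(\cdot+\theta)-h\|_4^2\,d\theta .
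\end{aligned} \tag{8}
$$

The right side tends to zero by (F1).

Since $\mathrm{tr}\{\mathbf M(\mathbf C_n-\mathbf\Gamma)\}=n^{-1}\sum_{t=1}^ny(t)-\bar{\mathbf X}^T\mathbf M\bar{\mathbf X}$, only the mean correction remains. We have $\bar{\mathbf X}=\sum_r\mathbf P_r\mathbf e(r)$ with $\mathbf P_r=n^{-1}\sum_{t=1}^n\mathbf G(t-r)$. Lemma 1 and Parseval's identity give

$$
\{\mathrm E(\bar{\mathbf X}^T\mathbf M\bar{\mathbf X})^2\}^{1/2}\le c_0\sum_r|\mathbf P_r|^2=\frac{c_0}{2\pi n}\int F_n|h|^2 .
$$

As $\int F_n^2\le2\pi n$, for every $a>0$ we have $\int F_n|h|^2\le2\pi a+(2\pi n)^{1/2}\|(|h|^2-a)_+\|_2$. The last norm tends to zero as $a\to\infty$. Hence $\int F_n|h|^2=o(\sqrt n)$, and (7) follows. $\square$

**Corollary 1.** *Under Assumptions 1 and 2:*

1. *$\mathbf U$ converges weakly to a centred Gaussian matrix with covariances (2);*
2. *$|\mathbf C_n-\mathbf\Gamma|=o(n^{-1/4})$ almost surely.*

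*Proof.* The process $\mathbf\Phi^T\mathbf X(t)$ satisfies the same assumptions, so we may take $\mathbf\Phi=\mathbf I$, $q=h$ and $g=f$.

(1) By Lemma 2 and (F2), $\mathrm{tr}(\mathbf{MU})\Longrightarrow\mathcal N(0,\mathrm E\,m(0)^2)$. The terms of (6) are orthogonal. The $k$th term of the sum contributes $4\,\mathrm{tr}\{\mathbf W(k)\mathbf K\mathbf W(k)^T\mathbf K\}$ to the variance. By the definition of cumulants, the diagonal term contributes $2\,\mathrm{tr}\{\mathbf W(0)\mathbf K\mathbf W(0)\mathbf K\}+\kappa(\mathbf M)$, where $\kappa(\mathbf M)=\sum\kappa_{abcd}W_{ab}(0)W_{cd}(0)$. Using $\mathbf W(-k)=\mathbf W(k)^T$ and Parseval's identity,

$$
\mathrm E\,m(0)^2=2\sum_{k\in\mathbb Z}\mathrm{tr}\{\mathbf W(k)\mathbf K\mathbf W(k)^T\mathbf K\}+\kappa(\mathbf M)=4\pi\int\mathrm{tr}(\mathbf Mf\mathbf Mf)+\kappa(\mathbf M). \tag{9}
$$

Every integral in (2) is real, because $h(-\omega)=\overline{h(\omega)}$. Since also $\mathbf W(0)=(2\pi)^{-1}\int h^*\mathbf Mh$, expression (9) equals $\sum M_{ij}M_{kl}\,\mathcal C(u_{ij},u_{kl})$. Formula (2) is unchanged on exchanging $i$ with $j$, or $(i,j)$ with $(k,l)$, so these quadratic forms determine it. The Cramér–Wold device gives the claim.

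(2) We use the subsequence and monotonicity device familiar from the strong law (e.g., Etemadi, 1981). Fix $\mathbf x\in\mathbb R^p$, and put $s_n=\mathbf x^T\mathbf C_n\mathbf x$ and $s=\mathbf x^T\mathbf\Gamma\mathbf x$. Lemma 2 with $\mathbf M=\mathbf{xx}^T$ gives $\mathrm E(s_n-s)^2\le c_0/n$. Thus $\sum_kk^{3/2}(s_{k^3}-s)^2$ has finite mean, and $s_{k^3}-s=o(k^{-3/4})$ almost surely.

Now $ns_n=\min_\mu\sum_{t=1}^n\{\mathbf x^T\mathbf X(t)-\mu\}^2$ is nondecreasing in $n$. For $k^3\le n\le(k+1)^3$, therefore,

$$
(1+1/k)^{-3}s_{k^3}\le s_n\le(1+1/k)^3s_{(k+1)^3}.
$$

Hence $s_n-s=o(k^{-3/4})+O(k^{-1})=o(n^{-1/4})$ almost surely. Finitely many choices of $\mathbf x$ recover all entries of $\mathbf C_n-\mathbf\Gamma$ by polarization. $\square$

We can now prove the theorem of Zhang and Tong.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\lambda_1>\dots>\lambda_p>0$. Put $\mathbf D=\mathrm{diag}(d_i)=\sqrt n(\mathbf L-\mathbf\Lambda)$, $\mathbf H=\sqrt n(\mathbf A-\mathbf\Phi)$ and $\mathbf V=(v_{ij})=\mathbf\Phi^T\mathbf H$. Almost surely,*

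$$
d_i=u_{ii}+o(1),\qquad v_{ii}=o(1),\qquad v_{ij}=\frac{u_{ij}}{\lambda_j-\lambda_i}+o(1)\quad(i\ne j). \tag{10}
$$

*Consequently $(\mathbf D,\mathbf H)$ has a centred Gaussian limit determined by (2) and (10). In particular, the following hold for $k=1,\dots,p$.*

1. *$\sqrt n(\mathbf l-\boldsymbol\lambda)\Longrightarrow\mathcal N(0,\mathbf B)$ with $b_{ij}=\mathcal C(u_{ii},u_{jj})$, and $\sqrt n(r_k-\gamma_k)\Longrightarrow\mathcal N(0,\eta_k^2)$ with*
$$
\eta_k^2=\sum_{i,j}b_{ij}\beta_i(k)\beta_j(k),\qquad\beta_i(k)=\frac{\mathbf 1(i\le k)-\gamma_k}{\mathrm{tr}\,\mathbf\Gamma}.
$$
2. *$\sqrt n(\mathbf a_k-\boldsymbol\phi_k)\Longrightarrow\mathcal N(0,\mathbf\Sigma_k)$ with*
$$
\mathbf\Sigma_k=\sum_{i\ne k}\sum_{j\ne k}\frac{\mathcal C(u_{ik},u_{jk})}{(\lambda_k-\lambda_i)(\lambda_k-\lambda_j)}\boldsymbol\phi_i\boldsymbol\phi_j^T .
$$

*Proof.* What remains is standard first-order perturbation. Put $\mathbf Z=\mathbf\Phi^T\mathbf A$, $\mathbf\Delta=\mathbf U/\sqrt n$ and $\epsilon=|\mathbf\Delta|$. By Corollary 1, $\sqrt n\,\epsilon^2\to0$ almost surely, and we work on that event. The eigenvector equation $(\mathbf\Lambda+\mathbf\Delta)\mathbf Z=\mathbf{ZL}$ reads

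$$
(l_j-\lambda_i)z_{ij}=(\mathbf{\Delta Z})_{ij}. \tag{11}
$$

By (F3), $|l_j-\lambda_j|\le\epsilon$. Since $\mathbf Z$ is orthogonal and the $\lambda_i$ are distinct, (11) gives $z_{ij}=O(\epsilon)$ for $i\neq j$. By the sign convention,

$$
0\le1-z_{jj}\le1-z_{jj}^2=\sum_{i\ne j}z_{ij}^2=O(\epsilon^2).
$$

Thus $\mathbf{\Delta Z}=\mathbf\Delta+O(\epsilon^2)$. Returning to (11), we obtain

$$
l_j-\lambda_j=\Delta_{jj}+O(\epsilon^2),\qquad(\lambda_j-\lambda_i)z_{ij}=\Delta_{ij}+O(\epsilon^2)\quad(i\ne j).
$$

Since $\mathbf V=\sqrt n(\mathbf Z-\mathbf I)$, multiplication by $\sqrt n$ proves (10). All the limit laws now follow from Corollary 1, Slutsky's lemma and the identities

$$
\sqrt n(\mathbf a_k-\boldsymbol\phi_k)=\sum_iv_{ik}\boldsymbol\phi_i,\qquad\sqrt n(r_k-\gamma_k)=\frac{\mathrm{tr}\,\mathbf\Gamma}{\mathrm{tr}\,\mathbf C_n}\sum_i\beta_i(k)d_i .\qquad\square
$$

## 3. Special cases

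Three cases illustrate the proof.

(a) *Gaussian noise.* The term $\kappa(\mathbf M)$ in (9) vanishes, leaving only the first term of (2).

(b) *Independent data.* If $\mathbf G(j)=\mathbf 0$ for $j\ge1$, then $h$ is constant and the right side of (8) is zero. Here $m(t)=y(t)$, and the argument becomes the classical one.

(c) *Long memory.* If $h(\omega)=\{1-\exp(-\mathrm i\omega)\}^{-d}\mathbf G(0)$ with $0<d<1/4$ and $\mathbf G(0)$ nonsingular, the spectral density is unbounded and the filter is not summable. Still $h\in L^4$, so no extra estimate is needed.

## 4. Conclusion

We have proved the central limit theorem for PCA of linear time series without quoting any limit theorem for sample covariances or quadratic forms. Table 1 shows where the saving comes from. Square integrability of the spectrum enters as the condition $h\in L^4$, under which translation continuity makes (8) tend to zero.

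**Table 1.** The truncation route and the present proof.

| Task | Truncation | Section 2 |
|---|---|---|
| Approximation | A sequence of finite moving averages | One martingale |
| Error bound | Fourth-order moments of process and remainder | Orthogonality and Parseval's identity |
| Normality | A preliminary theorem for finite moving averages | (F2), applied once |
| Covariance | A limit of truncated covariances | The variance of $m(0)$ |
| Passage to the limit | Sample size, then truncation level | Sample size only |

## Appendix A. Measurability of the noise

Take $p=1$, independent standard normal variables $z(t)$, $e(t)=z(t)z(t-1)$ and $X(t)=e(t-1)$. Then $e$ is white noise, $X$ is stationary and ergodic, and $f=1/(2\pi)$. Also, $e(t)$ is independent of $\{X(s):s\le t-1\}$, so its conditional moments are constant. Every hypothesis holds with $\boldsymbol\zeta=X$, except that $e(t)$ is not $\mathcal F_t$-measurable.

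Here $\kappa_{1111}=6$, and (2) gives the value $8$. However, $X(t)^2$ is one-dependent with variance $8$ and lag-one covariance $2$, so $\sqrt n(l_1-\lambda_1)\Longrightarrow\mathcal N(0,12)$. The measurability implicit in Hannan's setting therefore cannot be omitted.
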